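\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\rhoM}{\rho^{M}_{X,t}}
\newcommand{\rhoF}[1]{\rho^{F}_{#1}}

\begin{document}

\title{An integral de Bruijn identity and entropy decay for general stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \noindent
We prove an integral de Bruijn identity for every non-degenerate $\alpha$-stable density $g$ on $\R^d$, $0<\alpha<2$, and every initial distribution. Whenever the interpolating law is absolutely continuous with respect to $g$, the integrand is Johnson's inner product of scores, suitably summed. We deduce that, for an initial density $f\ll g$, the relative entropy at time $t$ is at most $2D((1-t)f+tg\|g)/(1-t)$. No bound by a differentiable Csisz\'ar divergence of $f$ from $g$ gains more than the factor $2$. For fixed $f$ of finite relative entropy, this factor can be replaced by $1+o(1)$ as $t\to1$, and the constant $1$ is attained.
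\end{abstract}

\section{Introduction and notation}

\subsection{Relative entropy and Gaussian interpolation}
Information-theoretic proofs of the Central Limit Theorem often study relative entropy along a path joining a given law to the limit. We identify a density with its law, and write $D(\mu\|g)=\int\log(d\mu/dg)\,d\mu$ if $\mu\ll g$, and $D(\mu\|g)=\infty$ otherwise. The Fisher score of a density $h$ is $\rhoF{h}=\nabla\log h$.

Suppose that $X$ has density $f$, mean zero and variance one, and that $Z$ is an independent standard Gaussian with density $\phi$. Let $h_t$ be the density of $\sqrt{1-t}X+\sqrt tZ$. Barron's integral form \cite{barron} of the de Bruijn identity \cite{stam} reads
\begin{equation}\label{eq:gauss}
D(f\|\phi)=\int_0^1\frac{1}{2(1-t)}\int h_t\,(\rhoF{h_t}-\rhoF{\phi})^2\,dx\,dt.
\end{equation}
Together with the logarithmic Sobolev inequality \cite{gross,stam}, it gives
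\begin{equation}\label{eq:gaussdecay}
D(h_t\|\phi)\le(1-t)D(f\|\phi).
\end{equation}
This paper provides counterparts of (\ref{eq:gauss}) and (\ref{eq:gaussdecay}) for all non-degenerate stable laws of index $0<\alpha<2$.

\subsection{The stable de Bruijn identity}
Johnson \cite{johnson} took $Z$ to be symmetric $\alpha$-stable on $\R$ with density $g$, and considered the density $h_t$ of $X_t=(1-t)^{1/\alpha}X+t^{1/\alpha}Z$. He introduced the MMSE score $\rhoM(x)=-\E[t^{1/\alpha}Z\mid X_t=x]/t$ (we absorb his scale parameter into the score), and obtained the following result \cite[Theorem 5.1]{johnson}.

\begin{theorem}[Johnson]\label{thm:johnson}
If differentiation under the integral sign and integration by parts are justified, then
\begin{equation}\label{eq:johnson}
\frac{d}{dt}D(h_t\|g)=-\frac{1}{\alpha(1-t)}\int h_t\,(\rhoM+x)\,(\rhoF{h_t}-\rhoF{g})\,dx.
\end{equation}
\end{theorem}

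The admissible $X$ are not specified in \cite{johnson}. Open problems 4 and 6 of that paper ask for an integral form and for an extension to non-symmetric laws.

For symmetric laws with $1<\alpha<2$, Toscani \cite{toscani2} integrated the identity for densities in the domain of normal attraction whose relative fractional Fisher information \cite{toscani1} is finite. Chen, Chen, Wang and Xu \cite{ccwx} extended this approach to $\R^d$. They allow non-symmetric laws, and assume $1<\alpha<2$, a spectral density bounded above and away from zero, and finite fractional Fisher information. Cook \cite{cook} verified (\ref{eq:johnson}) when $X$ is itself symmetric $\alpha$-stable, and asked for checkable conditions on general $X$.

A second expression for the derivative, as an integral against the L\'evy measure, was computed for smooth solutions and positive equilibria by Gentil and Imbert \cite{gi1,gi2}. We use it as our definition of the dissipation. Related non-local functionals appear in \cite{fan,merz}.

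\subsection{Decay of relative entropy}
The direct analogue of (\ref{eq:gaussdecay}) is false.

\begin{example}\label{ex:cauchy}
Let $g$ be the standard Cauchy density and $f=g(\cdot-y)$. Then $h_t=g(\cdot-(1-t)y)$, and the formula of \cite{chyzak} gives $D(h_t\|g)=\log(1+(1-t)^2y^2/4)$. For each $t<1$, the ratio $D(h_t\|g)/D(f\|g)$ tends to $1$ as $y\to\infty$.
\end{example}

Hence the exponential decay stated in \cite[Theorem 4]{gi2} for a class of $\Phi$-entropies, which is correct for quadratic $\Phi$, does not hold for relative entropy. The reason is that the inequality of Wu \cite{wu} and Chafa\"{\i} \cite{chafai} has the two arguments of the Bregman divergence in the opposite order to the dissipation. Cook \cite[Section 4.4]{cook} observed, using dilations of the Cauchy law, that the integral in (\ref{eq:johnson}) does not dominate relative entropy, and posed the problem of finding a weighted substitute.

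\subsection{Maximal correlation}
The squared maximal correlation between the input and output of a channel is the factor by which the channel contracts $\chi^2$-divergence from the input law. For sums of independent copies and for stable variables it was found in \cite{dks,bdk}. On finite alphabets it also bounds the contraction of relative entropy, at a cost depending on the smallest input probability \cite{makur,nishiyama}. Proposition \ref{prop:maxcor} below is a non-linear bound without this cost. Its proof writes the logarithm as an integral of rational functions, a device we take from Choi, Ruskai and Seneta \cite{crs} (see also \cite{pw}).

\section{Summary of results}
Throughout, $g$ is a non-degenerate $\alpha$-stable density on $\R^d$ with $0<\alpha<2$. It may be totally skewed, and its spectral measure may be singular.

\begin{enumerate}
\item {\bf [de Bruijn identity, Section \ref{sec:debruijn}]} For every initial law $\mu$,
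\[
D(\mu\|g)=\int_0^1\frac{M(h_t)}{1-t}\,dt\quad\text{in }[0,\infty],
\]
where $M\ge0$ is the dissipation defined in Section \ref{sec:defs} (Theorem \ref{thm:integral}). If $h_t\ll g$, then $\alpha M(h_t)$ is the inner product in (\ref{eq:johnson}), understood as a limit of truncated integrals (Theorem \ref{thm:score}). For a class of laws containing all the non-Gaussian laws of \cite{johnson}, the differential form holds at every $t\in(0,1)$ if $\E\log(1+|X|)<\infty$, and otherwise $D(h_t\|g)=\infty$ for all $t<1$ (Theorem \ref{thm:diff}).

\item {\bf [Decay of relative entropy, Section \ref{sec:decay}]} For every density $f\ll g$ and $0<t<1$,
\[
D(h_t\|g)\le\int f\log\Bigl(t+(1-t)\frac fg\Bigr)dx\le\frac{2D((1-t)f+tg\|g)}{1-t}.
\]
For fixed $f$ with $D(f\|g)<\infty$, the resulting bound on $D(h_t\|g)$ holds with $1+o(1)$ in place of $2$ as $t\to1$ (Theorem \ref{thm:decay}). The power divergence of order $p\in(1,2]$ contracts by the factor $(1-t)^{p-1}$ (Theorem \ref{thm:power}).

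\item {\bf [Optimality, Section \ref{sec:optimal}]} For each $g$, a bound by a Csisz\'ar divergence whose generator is differentiable at $1$ can gain at most the factor $2$ (Theorem \ref{thm:optimal}). The factor $(1-t)^{p-1}$ is best possible, and relative entropy has no contraction factor below $1$ (Corollary \ref{cor:optimal}). The asymptotic constant $1$ is attained by a family of heavy-tailed initial laws, for which we find the exact asymptotics of $D(h_t\|g)$ (Theorem \ref{thm:exact}).

\item {\bf [Weighted logarithmic Sobolev inequality, Section \ref{sec:lsi}]} For the laws covered by Theorem \ref{thm:diff}, the dissipation controls relative entropy weighted by $1/\log(e+|x|)$. This weight has the optimal order among radially non-increasing weights (Theorem \ref{thm:lsi}).
\end{enumerate}

We now fix notation, referring to \cite{sato,zolotarev} for the basic theory of stable laws.

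\begin{definition}
Let $(Z_s)_{s\ge0}$ be an $\alpha$-stable L\'evy process in $\R^d$, with $0<\alpha<2$, such that $Z=Z_1$ is not supported on a hyperplane. Write $g_s$ for the density of $Z_s$, and $g=g_1$. Then $Z_s$ has the law of $s^{1/\alpha}Z+b_s$, where $b_s$ is a fixed vector times $s-s^{1/\alpha}$ if $\alpha\ne1$, and times $s\log s$ if $\alpha=1$. The law is strictly stable if $b_s\equiv0$. The L\'evy measure $\nu$ satisfies $\nu(cE)=c^{-\alpha}\nu(E)$ for $c>0$, and the generator is
\[
L\varphi(x)=a\cdot\nabla\varphi(x)+\int\bigl(\varphi(x+z)-\varphi(x)-z\cdot\nabla\varphi(x)\I(|z|\le1)\bigr)\nu(dz).
\]
Deleting $\{|z|\le\varepsilon\}$ from this integral gives an operator of the form
\[
L_\varepsilon\varphi(x)=a_\varepsilon\cdot\nabla\varphi(x)+\int_{|z|>\varepsilon}(\varphi(x+z)-\varphi(x))\nu(dz).
\]
We write $L^*$ and $L_\varepsilon^*$ for the formal adjoints with respect to Lebesgue measure.
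\end{definition}

Recall that $\pr(|Z|>R)\sim\kappa R^{-\alpha}$ for some $\kappa>0$, and that each coordinate of $Z$ has a density which is $O((1+|x|)^{-1-\alpha})$. Constants $C$ and $c$ may change from line to line. The next lemma collects further standard facts.

\begin{lemma}\label{lem:facts}
For $s>0$ the following hold.
\begin{enumerate}
\item The density $g_s$ is smooth, all its spatial derivatives are bounded and integrable, and $\partial_sg_s=L^*g_s$.
\item $g(x)\le C(1+|x|)^{-1-\alpha}$, and $\sup_y\E[|Z_s|;|Z_s-y|\le R]=o(R)$ as $R\to\infty$.
\item $g_s(x+z)>0$ for almost every $(x,z)$ with respect to $g_s(x)\,dx\,\nu(dz)$.
\item There is a vector $m$, independent of $s$, with $\dv(xg_s)=-s(\alpha L^*g_s+m\cdot\nabla g_s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Z=S+J$, where $J$ is the sum of the jumps larger than $1$. The characteristic exponent of $S$ is smooth with polynomially bounded derivatives, and its real part is at most $C-c|\xi|^\alpha$. So $S$ has a Schwartz density. Part 1 follows by convolution, scaling and Fourier inversion.

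Considering the largest coordinate of $y$ gives
\begin{equation}\label{eq:slab}
\pr(|Z-y|\le R)\le CR|y|^{-1-\alpha}\quad\text{for }|y|\ge2\sqrt dR.
\end{equation}
As $S$ and $J$ are independent, $J$ therefore gives mass $O((1+|y|)^{-1-\alpha})$ to the unit cube centred at $y$. Convolving with a Schwartz density gives the bound on $g$. By (\ref{eq:slab}), $\E[|Z|;|Z-y|\le R]\le CR^{1-\alpha}$ if $|y|\ge2\sqrt dR$. For other $y$ it is at most $\E[|Z|;|Z|\le CR]=o(R)$. Scaling completes part 2.

At a zero $x$ of $g_s$, both $\partial_sg_s$ and $\nabla g_s$ vanish, so $\int g_s(x-z)\nu(dz)=0$ by part 1. Integrating over the zero set gives part 3.

Finally, write $\E e^{i\xi\cdot Z_s}=e^{s\psi(\xi)}$. Differentiating $s\psi(\xi)=\psi(s^{1/\alpha}\xi)+ib_s\cdot\xi$ at $s=1$ shows that the radial derivative $\xi\cdot\nabla\psi$ equals $\alpha\psi-im\cdot\xi$, where $m=\alpha\,\partial_sb_s|_{s=1}$. Since $\dv(xg_s)$ has Fourier transform $-\xi\cdot\nabla e^{s\psi}$, part 4 follows.
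\end{proof}

\section{Score function and dissipation}\label{sec:defs}

\begin{definition}\label{def:interp}
Let $X$ have an arbitrary law $\mu$ and be independent of $(Z_s)$. For $0\le t\le1$, let $h_t$ be the law of
\[
X_t=(1-t)^{1/\alpha}X+b_{1-t}+Z_t.
\]
For $0<t<1$, put $Y=X_t-Z_t$ and define the MMSE score on $\{h_t>0\}$ by
\begin{equation}\label{eq:K}
\rhoM(x)=\frac{K(x)}{h_t(x)},\qquad K(x)=-\frac1t\,\E\bigl[(x-Y)g_t(x-Y)\bigr].
\end{equation}
\end{definition}

The expectation is finite by Lemma \ref{lem:facts}.2, and in the symmetric case these are the definitions of \cite{johnson}. We have $h_0=\mu$ and $h_1=g$, and if $\mu=g$ then $h_t=g$ for all $t$. When $\mu$ has a density, we call it $f$.

Call $\Phi$ \emph{admissible} if it is convex and continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $\Phi(1)=\Phi'(1)=0$ and $\Phi'(\infty)=\infty$. Its Bregman divergence is
\[
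\Psi(a,b)=\int_b^a(a-y)\Phi''(y)\,dy\in[0,\infty],\qquad a,b\ge0.
\]
The main example is $\Phi_1(u)=u\log u-u+1$, with $\Psi_1(a,b)=a\log(a/b)-a+b$.

\begin{definition}\label{def:M}
Let $q=g_s$ for some $s>0$. If $\mu\ll q$, put $u=d\mu/dq$ and
\[
D_\Phi(\mu\|q)=\int\Phi(u)q\,dx,\qquad
M_\Phi(\mu\|q)=\iint\Psi\bigl(u(x),u(x+z)\bigr)q(x)\,dx\,\nu(dz).
\]
Otherwise, set both quantities equal to $\infty$. We write $M(\mu)=M_{\Phi_1}(\mu\|g)$, and note that $D_{\Phi_1}=D$.
\end{definition}

By Lemma \ref{lem:facts}.3, $M_\Phi$ does not depend on the version of $u$.

We avoid integrability assumptions by truncating $\Phi$. For $k\ge2$, define $\Phi^{[k]}$ by giving it value and slope $0$ at $1$, and second derivative $\Phi''\,\I_{[1/k,k]}$. Let $\Psi^{[k]}$ and $M^{[k]}$ be the corresponding Bregman divergence and dissipation. Put
\[
F_k(a,b)=b\,\Phi^{[k]}(a/b)\quad(b>0),\qquad F_k(a,0)=a\,\Phi'(k).
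\]
This function is convex, homogeneous of degree one and Lipschitz on $[0,\infty)^2$, and it is linear near each axis. Its gradient is locally Lipschitz away from the origin, and we set $\nabla F_k(0,0)=0$.

Let $D^{[k]}(\mu\|q)=\int F_k(d\mu/d\lambda,dq/d\lambda)\,d\lambda$, where $\lambda$ is any dominating measure. This is a finite Csisz\'ar divergence. It satisfies the data processing inequality, and it is weakly lower semicontinuous \cite[Theorem 2.34]{afp}. By monotone convergence,
\begin{equation}\label{eq:mono}
D^{[k]}\uparrow D_\Phi\quad\text{and}\quad M^{[k]}\uparrow M_\Phi\quad\text{as }k\to\infty.
\end{equation}

\begin{lemma}\label{lem:key}
Let $q=g_s$, and let $h\ll q$ be the convolution of a probability measure with $g_{s'}$, where $s,s'>0$. Then $P=(h,q)$ satisfies
\[
\int\nabla F_k(P)\cdot\partial_{x_i}P\,dx=0,\qquad-\int\nabla F_k(P)\cdot L^*P\,dx=M^{[k]}(h\|q).
\]
\end{lemma}

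\begin{proof}
The chain rule $\partial_{x_i}[F_k(P)]=\nabla F_k(P)\cdot\partial_{x_i}P$ holds everywhere. Indeed, at a zero of $P$ we have $\partial_{x_i}P=0$, and $F_k$ is Lipschitz. Since $F_k(P)$ and its derivatives are integrable, the first claim follows.

The drift in $L_\varepsilon^*$ therefore makes no contribution. Euler's relation $\nabla F_k(P)\cdot P=F_k(P)$ and a change of variable give
\[
-\int\nabla F_k(P)\cdot L^*_\varepsilon P\,dx=\int_{|z|>\varepsilon}\int\bigl[F_k(P(x))-\nabla F_k(P(x+z))\cdot P(x)\bigr]dx\,\nu(dz).
\]
For almost every $x$ with $q(x)=0$ we have $P(x)=0$, and the bracket vanishes. If $q(x)>0$, we may assume $q(x+z)>0$ by Lemma \ref{lem:facts}.3. The bracket then equals $q(x)\Psi^{[k]}(u(x),u(x+z))\ge0$, where $u=h/q$.

Now let $\varepsilon\to0$. The right side converges monotonically. The left side converges because $\nabla F_k$ is bounded and
\[
\|L^*P-L^*_\varepsilon P\|_1\le C\|\nabla^2P\|_1\int_{|z|\le\varepsilon}|z|^2\nu(dz).\qedhere
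\]
\end{proof}

\section{de Bruijn identity}\label{sec:debruijn}

\subsection{Integral form}

\begin{theorem}\label{thm:integral}
For every initial law $\mu$, every admissible $\Phi$ and $0\le t_0<t_1\le1$,
\begin{equation}\label{eq:integral}
D_\Phi(h_{t_0}\|g)=D_\Phi(h_{t_1}\|g)+\int_{t_0}^{t_1}\frac{M_\Phi(h_t\|g)}{1-t}\,dt\quad\text{in }[0,\infty].
\end{equation}
In particular, $D(\mu\|g)=\int_0^1M(h_t)\,dt/(1-t)$.
\end{theorem}

\begin{proof}
For $t<1$ put $s=t/(1-t)$. By scaling, $X_t$ has the law of $(1-t)^{1/\alpha}(X+Z_s)$ plus a constant vector which does not depend on $\mu$. Applying this also with $\mu=g$, we see that one affine map carries the pair $P_s=(\mu*g_s,g_{1+s})$ to $(h_t,g)$. This map preserves divergences, and the homogeneity of $\nu$ gives
\begin{equation}\label{eq:scaling}
M^{[k]}(\mu*g_s\|g_{1+s})=(1-t)M^{[k]}(h_t\|g).
\end{equation}

Convolution preserves absolute continuity. So if $h_t\not\ll g$ for some $t>t_0$, the same holds at all earlier times, and both sides of (\ref{eq:integral}) are infinite. We may thus assume that $h_t\ll g$ for all $t>t_0$.

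As in Lemma \ref{lem:key}, the chain rule gives $\partial_sF_k(P_s)=\nabla F_k(P_s)\cdot L^*P_s$ everywhere. The right side is bounded in $L^1$ and $L^\infty$, locally uniformly in $s>0$. By Fubini's theorem, Lemma \ref{lem:key}, (\ref{eq:scaling}) and $ds=dt/(1-t)^2$,
\begin{equation}\label{eq:trunc}
D^{[k]}(h_{t_0}\|g)=D^{[k]}(h_{t_1}\|g)+\int_{t_0}^{t_1}\frac{M^{[k]}(h_t\|g)}{1-t}\,dt,
\end{equation}
provided that $t_0>0$ and $t_1<1$.

As $t\to1$, the conditional density of $X_t$ given $X$ tends to $g$ in $L^1$. By dominated convergence, $D^{[k]}(h_t\|g)\le C_k\|h_t-g\|_1\to0$. As $t\to0$, $h_t\to\mu$ weakly, so lower semicontinuity and data processing give $D^{[k]}(h_t\|g)\to D^{[k]}(\mu\|g)$. Hence (\ref{eq:trunc}) also holds at the endpoints. Letting $k\to\infty$ and using (\ref{eq:mono}) completes the proof.
\end{proof}

In particular $D(h_t\|g)$ is non-increasing. If it is finite at some $t_0<1$, then it is absolutely continuous on $[t_0,1]$ and tends to $0$ as $t\to1$.

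\subsection{Inner product of scores}
The integrand in (\ref{eq:johnson}) has no fixed sign and contains the unbounded factor $x$, so we specify how to sum it. Fix a smooth compactly supported $\chi:\R^d\to[0,1]$ which equals $1$ near the origin, and put $\chi_R(x)=\chi(x/R)$.

\begin{theorem}\label{thm:score}
If $0<t<1$ and $h_t\ll g$, then
\begin{equation}\label{eq:score}
\alpha M(h_t)=\lim_{k\to\infty}\lim_{R\to\infty}\int_{\{g/k<h_t<kg\}}\chi_R\,h_t\,(\rhoM+x)\cdot(\rhoF{h_t}-\rhoF{g})\,dx,
\end{equation}
and each truncated integral converges absolutely. If the untruncated integral over $\{h_t>0\}$ converges absolutely, it equals $\alpha M(h_t)$.
\end{theorem}

The hypothesis $h_t\ll g$ is automatic if $g>0$ everywhere, or if $D(h_t\|g)<\infty$.

\begin{proof}
Take $\Phi=\Phi_1$, and write $h=h_t$, $u=h/g$, $w=h+g$ and $(A_1,A_2)=\nabla F_k(h,g)$. On the open set $\Omega=\{w>0\}$ the functions $A_1,A_2$ are bounded and locally Lipschitz. Almost everywhere on $\Omega$,
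\begin{equation}\label{eq:A}
\nabla A_1=\I(1/k<u<k)\,(\rhoF{h}-\rhoF{g}),\qquad\nabla A_2=-u\nabla A_1.
\end{equation}
By Lemma \ref{lem:facts}.4, the field $K$ of (\ref{eq:K}) satisfies $\dv K=\alpha L^*h+m\cdot\nabla h$ in the sense of distributions, while $-\dv(xg)=\alpha L^*g+m\cdot\nabla g$. Lemma \ref{lem:key} now gives
\begin{equation}\label{eq:before}
\alpha M^{[k]}(h\|g)=-\lim_{R\to\infty}\int_\Omega\chi_R\bigl(A_1\dv K-A_2\dv(xg)\bigr)dx.
\end{equation}

We check that integration by parts produces no term on $\partial\Omega$. Put $\gamma=\alpha/(1+\alpha)$. H\"older's inequality and Lemma \ref{lem:facts}.2 give $|K|\le C_th^\gamma$, so $|K|+|x|g\le Cw^\gamma$ on bounded sets.

We use the following result \cite[Lemma 1]{cjs}. If $v\ge0$ is $C^n$ on a compact interval $I$, then $v^{1/n}$ is absolutely continuous and $\|(v^{1/n})'\|_1\le C(n,I)\|v\|_{C^n}^{1/n}$. Apply it to $g$ and $h$ along coordinate lines, with $1/n\le\gamma$. It follows that
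\[
G=w^{\gamma-1}(|\nabla g|+|\nabla h|)
\]
is integrable on bounded subsets of $\Omega$. By (\ref{eq:A}), $(|K|+|x|g)|\nabla A_i|\le CG$ on such sets, which gives the absolute convergence of the truncated integrals.

Let $\eta$ be smooth, with $\eta=0$ on $[0,1]$ and $\eta=1$ on $[2,\infty)$. For fixed $R$, insert $\eta(w/\delta)$ into the integral in (\ref{eq:before}) and integrate by parts. The term containing $\nabla[\eta(w/\delta)]$ is at most $C\int\chi_RG\,\I(\delta\le w\le2\delta)\,dx$, which vanishes as $\delta\to0$. Using (\ref{eq:A}), we obtain
\[
\alpha M^{[k]}(h\|g)=\lim_{R\to\infty}\Bigl[\int_\Omega\chi_R(K+xh)\cdot\nabla A_1\,dx+\int_\Omega\nabla\chi_R\cdot(A_1K-A_2xg)\,dx\Bigr].
\]
The second integral is bounded in absolute value by
\[
\frac CR\sup_y\E\bigl[|Z_t|;|Z_t-y|\le CR\bigr]+C\,\pr(|Z|>cR),
\]
which tends to $0$ by Lemma \ref{lem:facts}.2. The first is the integral in (\ref{eq:score}). Letting $k\to\infty$ proves (\ref{eq:score}), and the last assertion follows by dominated convergence.
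\end{proof}

\subsection{Differential form}
Theorems \ref{thm:integral} and \ref{thm:score} give (\ref{eq:johnson}), summed as in (\ref{eq:score}), at almost every $t$ for which the relative entropy is finite. For the following laws there are no exceptional times.

\begin{definition}\label{def:regular}
We call $g$ \emph{regular} if it is strictly stable, and is either rotationally invariant or one-dimensional with skewness parameter $|\beta|<1$.
\end{definition}

A regular law satisfies $\nu(dz)\ge c|z|^{-d-\alpha}dz$ and
\begin{equation}\label{eq:regular}
c\le(1+|x|)^{d+\alpha}g(x)\le C,\qquad(1+|x|)|\nabla g(x)|+|\nabla^2g(x)|\le Cg(x).
\end{equation}
For $d=1$ these are the classical tail estimates for $g$ and its derivatives; see \cite[Section 2.5]{zolotarev} and \cite{bcg}. In the rotationally invariant case the first estimate is from \cite{bg}. The second then follows from the relation $k_d'(y)=-2\pi y\,k_{d+2}(y)$ between the radial profiles $k_d$ in different dimensions.

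\begin{theorem}\label{thm:diff}
Let $g$ be regular. For every $X$, the function $M(h_t)$ is continuous on $(0,1)$ and satisfies $M(h_t)\le C/t$, where $C$ depends only on $g$. If $\E\log(1+|X|)<\infty$, then $D(h_t\|g)$ is finite and continuously differentiable on $(0,1)$, with
\[
\frac d{dt}D(h_t\|g)=-\frac{M(h_t)}{1-t}.
\]
Otherwise, $D(h_t\|g)=\infty$ for all $t<1$.
\end{theorem}

\begin{proof}
By (\ref{eq:regular}), any mixture $v$ of translates of $g$ satisfies
\begin{equation}\label{eq:mixture}
|\nabla\log v|+|\nabla^2\log v|\le C,\qquad|\log v(x+z)-\log v(x)|\le C\log(2+|z|).
\end{equation}
Hence $|L\log v|\le C$. The density $h_t$ is the dilation of such a mixture by $t^{1/\alpha}$, so strict stability gives $|L\log h_t|\le C/t$.

Put $u=h_t/g$. On $|z|>\varepsilon$, each term of
\[
g(x)\Psi_1(u(x),u(x+z))=-h_t(x)\log\frac{u(x+z)}{u(x)}-h_t(x)+g(x)u(x+z)
\]
is integrable against $dx\,\nu(dz)$. The total integral is $\int h_t\,(-L_\varepsilon\log u+L_\varepsilon^*g/g)\,dx$, since the two drift terms add up to $-\int a_\varepsilon\cdot\nabla h_t\,dx=0$. By (\ref{eq:regular}) and (\ref{eq:mixture}), the expression in parentheses converges uniformly as $\varepsilon\to0$. Lemma \ref{lem:facts}.4, with $m=0$, gives
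\[
M(h_t)=\int h_t\Bigl(-L\log h_t+L\log g-\frac{d+x\cdot\rhoF{g}}{\alpha}\Bigr)dx.
\]
The factor multiplying $h_t$ is bounded by $C/t$. For each $x$ it is continuous in $t$, by (\ref{eq:mixture}) and dominated convergence. As $t\mapsto h_t$ is continuous in $L^1$, the claims about $M(h_t)$ follow.

By (\ref{eq:regular}), $D(h_t\|g)\le\log\|h_t\|_\infty+C\,\E\log(2+|X_t|)$. This is finite if $X$ has a logarithmic moment, and then Theorem \ref{thm:integral} gives the derivative. Conversely, the variational formula for relative entropy gives
\[
\frac\alpha2\,\E\log(1+|X_t|)\le D(h_t\|g)+\log\E(1+|Z|)^{\alpha/2}.
\]
So if $D(h_t\|g)<\infty$ for some $t<1$, then $X_t$, and hence $X$, has a logarithmic moment.
\end{proof}

\section{Decay of information-theoretic quantities}\label{sec:decay}
We return to an arbitrary non-degenerate stable law, and write $r=1-t$.

\subsection{Power divergences}
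We use the Poincar\'e inequality for infinitely divisible laws (see \cite{chen} and \cite[Theorem 18.7]{lp}). It states that, for all $\varphi\in L^2(g)$,
\begin{equation}\label{eq:poincare}
\var\varphi(Z)\le\E\int(\varphi(Z+z)-\varphi(Z))^2\nu(dz).
\end{equation}
For $1<p\le2$, let $\Phi_p(u)=u^p-1-p(u-1)$. Passing from a Poincar\'e inequality to $L^p$ decay is a familiar step (compare \cite{cgr}). We will see in Section \ref{sec:optimal} that here it gives the exact constant.

\begin{theorem}\label{thm:power}
For $1<p\le2$ and $0<t<1$, $D_{\Phi_p}(h_t\|g)\le(1-t)^{p-1}D_{\Phi_p}(\mu\|g)$.
\end{theorem}

\begin{proof}
We may assume that the right side is finite. By the weighted arithmetic--geometric mean inequality, the Bregman divergence $\Psi_p$ of $\Phi_p$ satisfies
\[
\Psi_p(a,b)-(p-1)(a^{p/2}-b^{p/2})^2=(2-p)a^p+2(p-1)(ab)^{p/2}-pab^{p-1}\ge0.
\]
Let $u=h_t/g$. Since $\E u(Z)^{p/2}\le1$, (\ref{eq:poincare}) gives
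\[
M_{\Phi_p}(h_t\|g)\ge(p-1)\var\bigl(u(Z)^{p/2}\bigr)\ge(p-1)D_{\Phi_p}(h_t\|g).
\]
By Theorem \ref{thm:integral}, $(1-t)^{1-p}D_{\Phi_p}(h_t\|g)$ is therefore non-increasing on $[0,1)$.
\end{proof}

Let $(Y_0,Y_1)$ denote the pair $(X,X_t)$ in the stationary case $\mu=g$. For any initial density $f=ug$,
\begin{equation}\label{eq:condexp}
(h_t/g)(Y_1)=\E[u(Y_0)\mid Y_1].
\end{equation}
Apply the case $p=2$ to $u=1+\varepsilon v$, with $v$ bounded and centred. It shows that conditioning on $Y_1$ has $L^2$ norm at most $\sqrt r$ on centred functions of $Y_0$. Taking adjoints, we recover the maximal correlation bound (compare \cite{dks,bdk})
\begin{equation}\label{eq:maxcor}
\var\E[\varphi(Y_1)\mid Y_0]\le r\var\varphi(Y_1)\quad\text{for all bounded }\varphi.
\end{equation}

\subsection{Relative entropy}

\begin{proposition}\label{prop:maxcor}
Let $(Y_0,Y_1)$ be any pair of random variables satisfying (\ref{eq:maxcor}), with $0<r<1$. Let $U\ge0$ be a function of $Y_0$ with mean $1$, and put $V=\E[U\mid Y_1]$. Then
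\[
\E[V\log V]\le\E[U\log(1-r+rU)].
\]
\end{proposition}

\begin{proof}
Fix $\lambda>0$. Put $T=(\lambda+V)^{-1}/\E[(\lambda+V)^{-1}]$ and $T_0=\E[T\mid Y_0]$. Both are bounded with mean $1$, and $\E[VT^2]=\E[UT^2]$. Hence
\begin{align*}
\frac1{\E[(\lambda+V)^{-1}]}-\lambda&=\E[UT^2]+\lambda\var T\ \ge\ \E[UT_0^2]+\frac\lambda r\var T_0\\
&=\E\Bigl[\Bigl(U+\frac\lambda r\Bigr)T_0^2\Bigr]-\frac\lambda r\ \ge\ \frac1{\E[(U+\lambda/r)^{-1}]}-\frac\lambda r.
\end{align*}
The first inequality uses Jensen's inequality and (\ref{eq:maxcor}), and the second is Cauchy--Schwarz.

In terms of $N_1=\E[V/(\lambda+V)]$ and $N_0=\E[U/(\lambda+rU)]$, this says that $N_1/(1-N_1)\ge N_0/(1-rN_0)$. Therefore
\begin{equation}\label{eq:resolvent}
\E\frac V{\lambda+V}\ \ge\ \frac{N_0}{1+(1-r)N_0}\ \ge\ \E\frac U{\lambda+1-r+rU}.
\end{equation}
The last step is Jensen's inequality for the concave function $y\mapsto y/(1+(1-r)y)$, under the probability measure $U\,d\pr$.

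Now subtract (\ref{eq:resolvent}) from $1/(1+\lambda)$ and integrate, using
\[
\log y=\int_0^\infty\Bigl(\frac1{1+\lambda}-\frac1{y+\lambda}\Bigr)d\lambda.
\]
Expectation and integration may be exchanged, because the integrand has the sign of $y-1$ for every $\lambda$, and the negative parts of $V\log V$ and $U\log(1-r+rU)$ are integrable.
\end{proof}

The usual bound through $\chi^2$-divergence is $\log\E[U(1-r+rU)]$. Proposition \ref{prop:maxcor} moves the logarithm inside the expectation, so the bound is finite whenever the initial relative entropy is.

\begin{theorem}\label{thm:decay}
Let $X$ have density $f\ll g$. For $0<t<1$, put
\[
B_t=\frac{D((1-t)f+tg\|g)}{1-t}.
\]
\begin{enumerate}
\item For every $0<t<1$,
\begin{equation}\label{eq:decay}
D(h_t\|g)\le\int f\log\Bigl(t+(1-t)\frac fg\Bigr)dx\le2B_t.
\end{equation}
\item If $f$ is fixed and $D(f\|g)<\infty$, then $B_t\to0$ and $D(h_t\|g)\le(1+o(1))B_t$ as $t\to1$.
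\end{enumerate}
\end{theorem}

\begin{proof}
Write $\Phi=\Phi_1$, $u=f/g$, $U=u(Y_0)$ and $W=t+rU$, so that $\E\Phi(W)=rB_t$.

The first inequality in (\ref{eq:decay}) follows from (\ref{eq:condexp}) and Proposition \ref{prop:maxcor}. Since $\E W=1$,
\begin{equation}\label{eq:split}
r\,\E[U\log W]=\E\Phi(W)+t\,\E[W-1-\log W].
\end{equation}
For $w\ge t$ we have $0\le t(w-1-\log w)\le\Phi(w)$. Indeed, both functions have value and slope $0$ at $w=1$, and their second derivatives satisfy $t/w^2\le1/w$. This proves part 1.

For part 2, (\ref{eq:split}) gives $B_t\le\E[U\log W]$, which tends to $0$ by dominated convergence. Fix $0<\eta<1/8$. For $r<\eta$, put $n=\lfloor(1-\eta)/r\rfloor$ and $\varepsilon=1-nr$, so that $\eta\le\varepsilon<\eta+r$. Take independent copies $Z^{(1)},\dots,Z^{(n)}$ of $Z$, and let $\bar U$ be the average of $U_i=u(Z^{(i)})$.

At time $1-1/n$, we can realize $Y_0=Z^{(1)}$ and $Y_1=\sum_i(n^{-1/\alpha}Z^{(i)}+b_{1/n})$. By symmetry, $\E[U_1\mid Y_1]=\E[\bar U\mid Y_1]$. Since $t\ge1-1/n$, (\ref{eq:condexp}) and Jensen's inequality give
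\begin{equation}\label{eq:s1}
D(h_t\|g)\le D(h_{1-1/n}\|g)\le\E\Phi(\bar U).
\end{equation}

Next, for all $y\ge0$,
\begin{equation}\label{eq:s2}
\Phi(\varepsilon+(1-\varepsilon)y)\ge\omega(\varepsilon)\Phi(y),\qquad\omega(\varepsilon)=\min\Bigl\{\frac{(1-\varepsilon)^2}{1+\sqrt\varepsilon},\ \Phi(2\sqrt\varepsilon)\Bigr\}.
\end{equation}
For $y\ge\sqrt\varepsilon$ this follows by comparing second derivatives, as $\varepsilon+(1-\varepsilon)y\le(1+\sqrt\varepsilon)y$. For $y<\sqrt\varepsilon$ it holds because $\Phi$ is decreasing and at most $1$ on $[0,1]$.

Finally, put $v_i=r(U_i-1)$ and $W_j=1+v_1+\dots+v_j$, with $W_0=1$. This is a martingale with $W_j\ge\varepsilon$ for $j\le n$, and $W_n=\varepsilon+(1-\varepsilon)\bar U$. For $0\le y\le1$,
\[
\frac{1+yv_j}{W_{j-1}+yv_j}\le1+\frac{(1-W_{j-1})_+}{\varepsilon}.
\]
Taylor's formula and independence give
\begin{align*}
\E\Phi(W_j)-\E\Phi(W_{j-1})&=\E\int_0^1\frac{(1-y)v_j^2}{W_{j-1}+yv_j}\,dy\\
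&\le\Bigl(1+\frac{\E(1-W_{j-1})_+}{\varepsilon}\Bigr)\E\Phi(1+v_j).
\end{align*}
Here $\E\Phi(1+v_j)=rB_t$ and $\E(1-W_{j-1})_+\le\E(1-W_n)_+\le\E|\bar U-1|$. Summing over $j$, and using $nr\le1$, (\ref{eq:s1}) and (\ref{eq:s2}), we obtain
\[
D(h_t\|g)\le\frac{1+\E|\bar U-1|/\eta}{\omega(\varepsilon)}\,B_t.
\]
As $t\to1$, the factor tends to $1/\omega(\eta)$ by the law of large numbers in $L^1$. Since $\omega(\eta)\to1$ as $\eta\to0$, part 2 follows.
\end{proof}

\section{Optimality of the decay bounds}\label{sec:optimal}
The lower bounds come from perturbing $g$ far out in its tail. We use the classical fact that a large sum of independent terms is typically due to one large term \cite[Section VIII.8]{feller}.

\begin{lemma}\label{lem:jump}
Let $S_n$ and $S_n'$ be independent random vectors, $R_n>0$ and $0<\delta_n\to0$. Suppose that for all $y>0$,
\[
\pr(|S_n|>yR_n)/\delta_n\to\ell(y),\qquad\pr(|S_n'|>yR_n)/\delta_n\to\tilde\ell(y),
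\]
where $\ell$ and $\tilde\ell$ are finite and continuous. Then $\pr(|S_n+S_n'|>yR_n)/\delta_n\to\ell(y)+\tilde\ell(y)$.
\end{lemma}

\begin{proof}
Let $0<\eta<y$. If $|S_n+S_n'|>yR_n$, then one summand has norm above $(y-\eta)R_n$, or both have norm above $\eta R_n$. The latter event has probability $O(\delta_n^2)$. Conversely, $|S_n+S_n'|>yR_n$ on each of the two disjoint events where one norm exceeds $(y+\eta)R_n$ and the other is at most $\eta R_n$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:optimal}
Fix $g$, $0<t<1$ and an admissible $\Phi$. Let $\Theta:[0,\infty)\to\R$ be differentiable at $1$, with $\Theta(1)=\Theta'(1)=0$. Suppose that $D_\Phi(h_t\|g)\le\int\Theta(f/g)g\,dx$ for all densities $f\ll g$ such that $f/g$ takes at most two values. Then
\[
\Theta(a)\ge\frac{\Phi(t+(1-t)a)}{1-t}\quad\text{for all }a\ge0.
\]
In particular, if $\Phi=\Phi_1$ and $\Theta$ is measurable, then $\int\Theta(f/g)g\,dx\ge B_t$ for every $f\ll g$.
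\end{theorem}

The normalization $\Theta'(1)=0$ is harmless, since adding a multiple of $u-1$ to $\Theta(u)$ does not change the integral.

\begin{proof}
Let $\delta=\pr(|Z|>R)$, where $R\to\infty$. Take $f/g=a$ on $\{|x|>R\}$, and $f/g=(1-a\delta)/(1-\delta)$ elsewhere. Then $\int\Theta(f/g)g\,dx=\delta\Theta(a)+o(\delta)$.

The ratio $\pr(|X|>yR)/\delta$ tends to $ay^{-\alpha}$ for $y\ge1$, and to $a-1+y^{-\alpha}$ for $y\le1$. Also, $\pr(|b_r+Z_t|>yr^{1/\alpha}R)/\delta\to ty^{-\alpha}/r$. For $E=\{|x|>r^{1/\alpha}R\}$, Lemma \ref{lem:jump} gives $h_t(E)/\delta\to a+t/r$, while $g(E)/\delta\to1/r$. By Jensen's inequality and $\Phi\ge0$,
\[
D_\Phi(h_t\|g)\ge g(E)\,\Phi\Bigl(\frac{h_t(E)}{g(E)}\Bigr)=\frac\delta r\,\Phi(t+ra)+o(\delta).
\]
Dividing by $\delta$ gives the result.
\end{proof}

\begin{corollary}\label{cor:optimal}
For every $g$, every $0<t<1$ and every $1\le p\le2$,
\[
\sup\Bigl\{\frac{D_{\Phi_p}(h_t\|g)}{D_{\Phi_p}(f\|g)}:\ 0<D_{\Phi_p}(f\|g)<\infty\Bigr\}=(1-t)^{p-1}.
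\]
Moreover, there is no $c>0$ such that $M(f)\ge cD(f\|g)$ for all $f$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:power}, or data processing if $p=1$. For the lower bound, take $\Theta$ to be a multiple of $\Phi_p$ in Theorem \ref{thm:optimal} and let $a\to\infty$. By Theorem \ref{thm:integral}, an inequality $M\ge cD$ would give the contraction factor $(1-t)^c<1$ for $p=1$.
\end{proof}

We next show that Theorem \ref{thm:decay}.2 gives the exact asymptotics for certain fixed initial laws.

\begin{theorem}\label{thm:exact}
Let $1<p<2$ and $c>0$. Let $f=ug$ be a density, where $u$ is locally bounded and $u(x)\sim c|x|^{\alpha/p}$ as $|x|\to\infty$. Then, as $t\to1$,
\[
D(h_t\|g)\sim B_t\sim\frac{\pi\kappa c^p}{(p-1)\sin(\pi(p-1))}\,(1-t)^{p-1}.
\]
\end{theorem}

\begin{proof}
Write $\Phi=\Phi_1$, $\delta_t=\kappa c^pr^{p-1}$ and $\sigma(dy)=py^{-p-1}dy$. Integrating by parts,
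\[
I_p:=\int_0^\infty\Phi(1+y)\,\sigma(dy)=\int_0^\infty\frac{\log(1+y)}{y^p}\,dy=\frac\pi{(p-1)\sin(\pi(p-1))}.
\]
The variable $U=u(Z)$ satisfies $\pr(U>y)\sim\kappa c^py^{-p}$, and $\pr(U>y)\le Cy^{-p}$ for all $y>0$. Since $\Phi(1+v)\le v^2$, the event $\{U\le1\}$ contributes at most $r$ to $B_t$. By dominated convergence,
\[
B_t=\frac1r\int_0^\infty\log(1+y)\,\pr(U>1+y/r)\,dy+O(r)\sim I_p\delta_t.
\]
In view of Theorem \ref{thm:decay}.2, it remains to bound $D(h_t\|g)$ from below.

Put $R_t=r^{1/\alpha}(cr)^{-p/\alpha}$, which tends to infinity, and $E_y=\{|x|>y^{p/\alpha}R_t\}$. Then $g(E_y)$ and $\pr(b_r+Z_t\in E_y)$ are both asymptotic to $\delta_ty^{-p}$. Integration by parts gives
\[
\pr(|X|>R)=\E[u(Z);|Z|>R]\sim\frac p{p-1}\,c\kappa R^{\alpha/p-\alpha},
\]
so $\pr(r^{1/\alpha}X\in E_y)\sim\delta_t\,py^{1-p}/(p-1)$. By Lemma \ref{lem:jump},
\[
\frac{g(E_y)}{\delta_t}\to\int_y^\infty\sigma(dw),\qquad\frac{h_t(E_y)}{\delta_t}\to\int_y^\infty(1+w)\,\sigma(dw).
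\]
Given $0<y_0<\dots<y_N$, apply Jensen's inequality on each annulus $E_{y_j}\setminus E_{y_{j+1}}$. As $\Phi$ is increasing on $[1,\infty)$, this gives
\[
\liminf_{t\to1}\frac{D(h_t\|g)}{\delta_t}\ge\sum_{j<N}\Phi(1+y_j)\,\sigma([y_j,y_{j+1}]).
\]
The supremum of these sums is $I_p$.
\end{proof}

\begin{example}
Let $Z$ be symmetric $\alpha$-stable on $\R$, and let $X$ be symmetric $\alpha'$-stable with $0<\alpha'<\alpha/2$. Theorem \ref{thm:exact} applies with $p=\alpha/(\alpha-\alpha')$. Thus $D(h_t\|g)$ is asymptotic to a positive multiple of $(1-t)^{\alpha'/(\alpha-\alpha')}$, which is slower than the rate in (\ref{eq:gaussdecay}).
\end{example}

\section{A weighted logarithmic Sobolev inequality}\label{sec:lsi}
Corollary \ref{cor:optimal} rules out an unweighted inequality between $D$ and $M$. For regular laws, we now give a weighted inequality of the kind sought in \cite{cook}. Other functional inequalities for stable-like Dirichlet forms are studied in \cite{chenwang,wangwang}.

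\begin{theorem}\label{thm:lsi}
Let $g$ be regular, and let $w:[0,\infty)\to[0,\infty)$ be non-increasing. There is a constant $C$ such that
\begin{equation}\label{eq:lsi}
\int w(|x|)\Bigl(f\log\frac fg-f+g\Bigr)dx\le C\,M(f)\quad\text{for all densities }f
\end{equation}
if and only if $w(R)=O(1/\log R)$ as $R\to\infty$.
\end{theorem}

\begin{proof}
Put $u=f/g$. By (\ref{eq:regular}), $\int_{|z|\le1}u(x+z)\,dz\le C(e+|x|)^{d+\alpha}$. Let $N(x)=C_0(e+|x|)^{d+\alpha}$, with $C_0\ge e^2$ large enough. By Markov's inequality, $u(x+z)\le N(x)$ on at least half of the unit ball of $z$, and hence on a set of $\nu$-measure at least $c$.

If $a\ge N(x)^2$ and $b\le N(x)$, then
\[
\Psi_1(a,b)\ge a\bigl(\tfrac12\log a-1\bigr)\ge\tfrac14a\log a\ge\tfrac14\Phi_1(a).
\]
It follows that $\int_{\{u\ge N^2\}}\Phi_1(u)g\,dx\le CM(f)$.

On $\{u<N^2\}$ we have
\[
\Phi_1(u)\le C(1+\log_+u)(\sqrt u-1)^2\le C\log(e+|x|)(\sqrt u-1)^2.
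\]
Since $\Psi_1(a,b)\ge(\sqrt a-\sqrt b)^2$, (\ref{eq:poincare}) gives
\[
\int(\sqrt u-1)^2g\,dx=2\bigl(1-\E\sqrt{u(Z)}\bigr)\le2\var\sqrt{u(Z)}\le2M(f).
\]
This proves (\ref{eq:lsi}) for $w(R)=1/\log(e+R)$, and so for every weight bounded by a multiple of it.

Conversely, take $f=g(\cdot-y)$. This is $h_{1/2}$ for the initial law of $Z+2^{1/\alpha}y$, so $M(f)$ is bounded uniformly in $y$ by Theorem \ref{thm:diff}. On the unit ball about $y$, we have $f\ge c$ and $f/g\ge c|y|^{d+\alpha}$. Hence (\ref{eq:lsi}) forces $w(|y|+1)\log|y|\le C$ for large $|y|$.
\end{proof}

\section{Open problems}
\begin{enumerate}
\item The best constant $C$ in $D(h_t\|g)\le CB_t$, over all $f$ and $t$, lies between $1$ and $2$. We have not determined it.
\item Outside the regular class, we prove the differential identity only for almost every $t$. Does it hold at every $t\in(t_0,1)$ once $D(h_{t_0}\|g)<\infty$?
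\item What is the optimal weight in (\ref{eq:lsi}) for totally skewed laws, or for singular spectral measures?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{afp} L. Ambrosio, N. Fusco and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{barron} A. R. Barron. Entropy and the central limit theorem. \emph{Ann. Probab.} 14 (1986), 336--342.

\bibitem{bg} R. M. Blumenthal and R. K. Getoor. Some theorems on stable processes. \emph{Trans. Amer. Math. Soc.} 95 (1960), 263--273.

\bibitem{bcg} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. Fisher information and convergence to stable laws. \emph{Bernoulli} 20 (2014), 1620--1646.

\bibitem{bdk} W. Bryc, A. Dembo and A. Kagan. On the maximum correlation coefficient. \emph{Theory Probab. Appl.} 49 (2005), 132--138.

\bibitem{cgr} P. Cattiaux, A. Guillin and C. Roberto. Poincar\'e inequality and the $L^p$ convergence of semi-groups. \emph{Electron. Commun. Probab.} 15 (2010), 270--280.

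\bibitem{chafai} D. Chafa\"{\i}. Entropies, convexity, and functional inequalities. \emph{J. Math. Kyoto Univ.} 44 (2004), 325--363.

\bibitem{chen} L. H. Y. Chen. Poincar\'e-type inequalities via stochastic integrals. \emph{Z. Wahrsch. Verw. Gebiete} 69 (1985), 251--277.

\bibitem{ccwx} P. Chen, Z.-Q. Chen, L. Wang and L. Xu. Entropy bounds for the multivariate stable central limit theorem. arXiv:2612.26019.

\bibitem{chenwang} X. Chen and J. Wang. Weighted Poincar\'e inequalities for nonlocal Dirichlet forms. arXiv:1207.7140.

\bibitem{crs} M.-D. Choi, M. B. Ruskai and E. Seneta. Equivalence of certain entropy contraction coefficients. \emph{Linear Algebra Appl.} 208/209 (1994), 29--38.

\bibitem{chyzak} F. Chyzak and F. Nielsen. A closed-form formula for the Kullback--Leibler divergence between Cauchy distributions. arXiv:1905.10965.

\bibitem{cjs} F. Colombini, E. Jannelli and S. Spagnolo. Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. \emph{Ann. Scuola Norm. Sup. Pisa (4)} 10 (1983), 291--312.

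\bibitem{cook} W. Cook. Mixed fractional information: consistency of dissipation measures for stable laws. arXiv:2504.13423.

\bibitem{dks} A. Dembo, A. Kagan and L. A. Shepp. Remarks on the maximum correlation coefficient. \emph{Bernoulli} 7 (2001), 343--350.

\bibitem{fan} L. Fan, J. Zou, J. Gao and J. Wang. Differential properties of information in jump-diffusion channels. arXiv:2501.05708.

\bibitem{feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd edition. Wiley, 1971.

\bibitem{gi1} I. Gentil and C. Imbert. The L\'evy--Fokker--Planck equation: $\Phi$-entropies and convergence to equilibrium. \emph{Asymptot. Anal.} 59 (2008), 125--138.

\bibitem{gi2} I. Gentil and C. Imbert. Logarithmic Sobolev inequalities: regularizing effect of L\'evy operators and asymptotic convergence in the L\'evy--Fokker--Planck equation. arXiv:0809.2654.

\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97 (1975), 1061--1083.

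\bibitem{johnson} O. Johnson. A de Bruijn identity for symmetric stable laws. arXiv:1310.2045.

\bibitem{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{makur} A. Makur and L. Zheng. Linear bounds between contraction coefficients for $f$-divergences. arXiv:1510.01844.

\bibitem{merz} F. Merz and R. Zacher. Nonlocal Fisher information: lifting, local limit, and the Blachman--Stam inequality. arXiv:2603.22079.

\bibitem{nishiyama} T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. arXiv:2004.11197.

\bibitem{pw} Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025.

\bibitem{sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{stam} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2 (1959), 101--112.

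\bibitem{toscani1} G. Toscani. The fractional Fisher information and the central limit theorem for stable laws. arXiv:1504.07057.

\bibitem{toscani2} G. Toscani. Entropy inequalities for stable densities and strengthened central limit theorems. \emph{J. Stat. Phys.} 165 (2016), 371--389.

\bibitem{wangwang} F.-Y. Wang and J. Wang. Functional inequalities for stable-like Dirichlet forms. arXiv:1205.4508.

\bibitem{wu} L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118 (2000), 427--438.

\bibitem{zolotarev} V. M. Zolotarev. \emph{One-dimensional Stable Distributions}. American Mathematical Society, 1986.

\end{thebibliography}

\end{document}
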